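# Riemannian Stochastic Optimization for Gaussian Mixture Models at the Optimal Rate $\log T/T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic Riemannian methods for fitting Gaussian mixture models (GMMs). Hosseini and Sra proved that the squared gradient norm, averaged over $T$ iterations of Riemannian SGD, is $O(T^{-1/2})$. Variance reduction has since improved the sampling rate to $T^{-2/3}$. We give a single-loop method, using one sample per iteration, for which the same average is at most $(\sigma_*^2+o(1))\log T/T$. Here $\sigma_*^2$ is the largest gradient variance at a stationary point. The result covers every penalized GMM with bounded data and assumes neither convexity nor nondegeneracy. For general objectives, both the rate and the constant are optimal among sampling methods, and no predetermined schedule lets plain SGD attain the rate. We also prove an explicit finite-time bound, which for GMMs is $\mathrm{polylog}(T)/T$ uniformly over bounded data sets of any size.

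## 1 Introduction

A Gaussian mixture with $K$ components assigns to a vector in $\mathbb R^d$ the density $\sum_{j=1}^K\alpha_j\,p_{\mathcal N}(\,\cdot\,;\mu_j,\Sigma_j)$. Its parameters are usually estimated by penalized maximum likelihood. Hosseini and Sra [12] turned this task into the minimization of an average $f=\mathbb E f_i$ over a product of positive definite cones and a Euclidean space. For Riemannian stochastic gradient descent (SGD) they proved

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=O(T^{-1/2}), \tag{1.1}
$$

and they applied this bound to GMMs [12, Theorem 9 and Corollary 13]. We determine how fast the left side of (1.1) can be made to decay.

**Difficulties and motivation.** With $t$ samples, a gradient can be estimated to squared error of order $1/t$. The natural target for (1.1) is therefore $\log T/T$. Such rates are familiar under strong convexity, but mixture likelihoods have saddle points and can have singular Hessians at their optima.

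Two obstacles arise. First, a flat direction calls for long steps, and long steps amplify noise in the curved directions. Second, an iterate can rest near a saddle point for a long time and then leave it. A method with small steps and a long memory then spends many iterations at large gradients.

We address the first obstacle with a recursive gradient estimator. For the second, we let its averaging weight and the stepsize move both down and up. The analysis rests on the fact that an analytic function takes few distinct *values* where its gradient is small.

**Contributions.**

- We give a method (Section 3.1) whose average squared gradient norm is at most $CG^2N_T\log^3T/T$ (Theorem 5). Here $C$ is absolute, $G$ bounds the stochastic gradients, and $N_T$ counts near-critical values.
- Under a Łojasiewicz inequality, we prove the bound $(\sigma_*^2+o(1))\log T/T$ (Theorem 7). The method needs neither the horizon nor the Łojasiewicz exponent.
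- We show that the constant $\sigma_*^2$ cannot be lowered. We also show that plain SGD cannot beat $T^{-3/4}$ on a quartic in two variables (Section 3.4).
- We verify all hypotheses for penalized GMMs (Corollary 11).

Our general theorems assume more than (1.1) does, but for GMMs the additional assumptions hold automatically. Each iteration evaluates the gradient of one sample at two points.

### 1.1 Related work

Riemannian SGD was analyzed asymptotically by Bonnabel [3], and (1.1) parallels the Euclidean bound of Ghadimi and Lan [9]. Riemannian variance reduction reaches gradient norm $\epsilon$ with $O(\min\{\epsilon^{-3},\,n+\sqrt n\,\epsilon^{-2}\})$ evaluations on a sum of $n$ terms [19, 20]. In terms of the squared norm, this is the rate $\min\{T^{-2/3},\sqrt n/T\}$. A single-loop Riemannian method attains $T^{-2/3}$ up to logarithms [11], and there is a corresponding finite-sum bound for stochastic EM [7]. To our knowledge these are the best earlier rates for stochastic gradient and EM-type methods on general GMM likelihoods. The exponent $2/3$ is optimal when the objective and its dimension may vary with $T$ [2].

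Faster rates are known under further structure. For convex problems, $\tilde O(\epsilon^{-2})$ samples suffice [1, 8]. Fatkhullin et al. [6] analyze variance reduction under a global Łojasiewicz-type inequality, which excludes non-optimal stationary points, and they tune their method to its exponent. Tadić [17] gives almost sure rates for plain SGD on analytic functions, with exponents that depend on the limit point. Without noise, Josz [13] uses tame geometry to improve the rate of gradient descent.

Our gradient estimator is the recursive momentum of Cutkosky and Orabona [4], which builds on SARAH [16] and was carried to manifolds in [11]. The closest result is the ROOT-SGD theorem of Li, Mou, Wainwright and Jordan [14]. They use this estimator with weight $1/t$ and obtain the sharp leading term $\sigma_*^2/t$ for strongly convex objectives. Our weight recursion is modeled on the variance update of a scalar Kalman filter. The geometric tools are due to Łojasiewicz [15], Yomdin [18] and Donaldson [5]. What is new here is the coupling of weight and stepsize, and its nonconvex analysis.

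## 2 Background on manifold optimization

### 2.1 Stochastic optimization

Let $\mathcal M$ be a Riemannian manifold with retraction $\mathrm{Ret}$, and let $\nabla$ denote the Riemannian gradient. We minimize $f=\mathbb E f_i$ using independent draws of the index $i$. This includes finite sums and data streams.

We work on a set $\mathcal X\subseteq\mathcal M$ on which $f$ is bounded below, with constants $G,L>0$. For each $x\in\mathcal X$ we are given a closed convex set $Q_x\subseteq\{v\in T_x:\|v\|\le G\}$ containing $0$ and $\nabla f(x)$. A step $\xi=-\eta v$ with $v\in Q_x$ and $0\le\eta\le1/L$ is called *admissible*, and we require $\mathrm{Ret}_x(\xi)\in\mathcal X$ for such steps. When $\mathcal X=\mathcal M$, one can take $Q_x$ to be the ball of radius $G$.

Throughout, the following hold for all $x\in\mathcal X$, all admissible $\xi$, and $x'=\mathrm{Ret}_x(\xi)$.

- **(i)** $f(x')\le f(x)+\langle\nabla f(x),\xi\rangle+\frac L2\|\xi\|^2$.
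- **(ii)** $\mathbb E\nabla f_i(x)=\nabla f(x)$, and $\|\nabla f_i(x)\|\le G$ for all $i$.
- **(iii)** A linear transport $\mathcal T_{x,x'}:T_x\to T_{x'}$ of norm at most one satisfies $\|\nabla f_i(x')-\mathcal T_{x,x'}\nabla f_i(x)\|\le L\|\xi\|$ for all $i$.

Conditions (i) and (ii) are those behind (1.1). Condition (iii) is standard in variance reduction. We write

$$
\sigma^2(x)=\mathbb E\|\nabla f_i(x)-\nabla f(x)\|^2,\qquad
\sigma_*^2=\lim_{\epsilon\downarrow0}\ \sup\{\sigma^2(x):x\in\mathcal X,\ \|\nabla f(x)\|\le\epsilon\}.
$$

For compact $\mathcal X$ and continuous gradients, $\sigma_*^2$ is the largest variance at a stationary point in $\mathcal X$.

### 2.2 Near-critical values

Let $N(\epsilon)$ be the least number of intervals of length $\epsilon G^2/L$ that cover the set

$$
\{f(x):x\in\mathcal X,\ \|\nabla f(x)\|\le\epsilon G\},
$$

and put $N_T=1+\sup_{\epsilon\ge T^{-1/2}}N(\epsilon)$. Our sharp result uses the following related condition.

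- **(iv)** There are a finite set $\mathcal C\subset\mathbb R$ and constants $\theta\in(0,1)$ and $C_0$ such that $\operatorname{dist}(f(x),\mathcal C)^\theta\le C_0\|\nabla f(x)\|$ on $\mathcal X$.

To bound $N_T$ we use a known result in real algebraic geometry.

**Theorem 1** (Donaldson [5], following Yomdin [18]). *For each $D$ there are constants $C,\nu$ with the following property. Let $F$ be a polynomial of degree at most $k$ on $\mathbb R^D$, where $k\ge1$, and let $S(\vartheta)=\{u:|u|\le1,\ F(u)\le1+\vartheta\}$. For arbitrarily small $\vartheta>0$, the set $S(0)$ is a union of at most $Ck^\nu$ pieces, and any two points of one piece are joined in $S(\vartheta)$ by a path of length at most $Ck^\nu$.*

The next lemma is the standard polynomial approximation argument of [5, 18].

**Lemma 2.** *Let $\mathcal X$ be compact, $\dim\mathcal M=D$, and $T\ge2$.*

*(a) If $f$ is $C^p$ near $\mathcal X$ with $p\ge2$, then $N_T=O(T^{D/(2p-2)})$.*

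*(b) Suppose $\mathcal X$ is covered by the unit balls of finitely many charts, each defined on the ball of radius $2$. Suppose that in each chart $f$ extends holomorphically to the complex ball of radius $2$, with $|f|\le B$ there. Then (iv) holds and $N_T\le C\log^\nu T$. The exponent $\nu$ depends only on $D$, and $C$ depends only on the charts, the metric, $B$, $G$ and $L$.*

*Proof.* Since $N(\epsilon)\le N(1)$ for $\epsilon\ge1$, we may take $\epsilon\le1$. Let $P$ be a polynomial of degree at most $k$, and apply Theorem 1 to $F=|\nabla P|^2/\epsilon^2$. On each piece, $P$ varies by $O(k^\nu\epsilon)$. After enlarging $\nu$, the values of $P$ on $\{|u|\le1,\ |\nabla P|\le\epsilon\}$ are thus covered by $O(k^\nu)$ intervals of length $\epsilon$.

The same conclusion holds for any function within $O(\epsilon)$ of $P$ in the $C^1$ norm on the unit ball. Constant factors in the gradient threshold or the interval length change only the implied constant.

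For (a), cover $\mathcal X$ by $O(r^{-D})$ coordinate balls of radius $r=\epsilon^{1/(p-1)}$. On the ball centered at $x_0$, the function $u\mapsto f(x_0+ru)/r$ is within $O(\epsilon)$ in $C^1$ of its Taylor polynomial of degree $p-1$. Each ball therefore contributes $O(1)$ intervals.

For (b), Cauchy's estimates show that a Taylor polynomial of degree $O(\log(2/\epsilon))$ suffices in each chart. Finally, by the Łojasiewicz inequality [15], each $x_0\in\mathcal X$ has a neighborhood on which $|f-f(x_0)|^\theta\le C\|\nabla f\|$ for some $\theta<1$. Take a finite subcover and the largest exponent, and let $\mathcal C$ consist of the values at the centers. This gives (iv). ∎

## 3 Riemannian stochastic optimization

### 3.1 The method

Fix a parameter $b\ge10$. Start from $x_1\in\mathcal X$, $v_1=0$ and $a_1=1/100$. At iteration $t$, set

$$
\ell_t=\log\frac1{a_t},\qquad
\eta_t=\frac{\sqrt{a_t}}{bL\,\ell_t},\qquad
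w_t=\frac{\|v_t\|^2}{b^2G^2},
$$

draw a fresh index $i_t$, and update

$$
\begin{aligned}
x_{t+1}&=\mathrm{Ret}_{x_t}(-\eta_tv_t),\\
v_{t+1}&=\Pi_{Q_{x_{t+1}}}\Big[\nabla f_{i_t}(x_{t+1})+\frac1{1+a_t}\,\mathcal T_{x_t,x_{t+1}}\big(v_t-\nabla f_{i_t}(x_t)\big)\Big],\\
a_{t+1}&=a_t\,\frac{1+w_t}{1+a_t}.
\end{aligned}\tag{3.1}
$$

Here $\Pi$ is the nearest-point projection in the tangent space. The number $1/a_t$ is the effective memory of the estimator. It grows by one when $v_t=0$, and it shrinks when $v_t$ is large.

**Normalization.** Multiplying $f$ by $L/G^2$ and all lengths by $L/G$ leaves the points $x_t$ and the numbers $N(\epsilon)$ unchanged. In the lemmas and proofs of Sections 3.1–3.3 we therefore take $G=L=1$. We abbreviate

$$
F_t=f(x_t),\qquad g_t=\nabla f(x_t),\qquad e_t=v_t-g_t,\qquad z_t=\frac{\|e_t\|^2}{a_t},\qquad h_t=a_t+w_t .
$$

Let $\mathbb E_t$ denote expectation given $i_1,\dots,i_{t-1}$. These indices determine all the quantities above, as well as $x_{t+1}$ and $a_{t+1}$.

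Since $w_t\le1/100$ and $1/a_{t+1}\le1/a_t+1$, induction gives

$$
\frac1{t+99}\le a_t\le\frac1{100}. \tag{3.2}
$$

On this range $d\log\eta/d\log a=\frac12+1/\log(1/a)$ lies in $[\frac12,\frac34]$. Consequently

$$
1-a_t\le\frac{\eta_{t+1}}{\eta_t}\le\frac{(1+w_t)^{3/4}}{(1+a_t)^{1/2}}\le1+\tfrac34w_t-\tfrac25a_t, \tag{3.3}
$$

and $\eta_{t+1}<\eta_t$ exactly when $w_t<a_t$. We will also use

$$
\log\frac{a_{t+1}}{a_t}\ge-h_t\ \text{ always},\qquad
\log\frac{a_{t+1}}{a_t}\ge\frac{h_t}4\ \text{ if }w_t\ge2a_t. \tag{3.4}
$$

**Lemma 3.** *With $\Phi_t=F_t+\frac13b^2\eta_t$, we have*

$$
F_{t+1}\le F_t-\tfrac12\eta_t\big(\|g_t\|^2+0.99\|v_t\|^2-\|e_t\|^2\big), \tag{3.5}
$$

$$
\Phi_{t+1}\le\Phi_t-\tfrac12\eta_t\|g_t\|^2-\tfrac18b^2\eta_th_t+\tfrac12\eta_ta_tz_t. \tag{3.6}
$$

*Proof.* Inequality (3.5) follows from (i), the bound $\eta_t\le0.01$, and the identity $2\langle g_t,v_t\rangle=\|g_t\|^2+\|v_t\|^2-\|e_t\|^2$. By (3.3),

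$$
\tfrac13b^2(\eta_{t+1}-\eta_t)\le b^2\eta_t\big(\tfrac14w_t-\tfrac2{15}a_t\big).
$$

Add this to (3.5) and substitute $\|v_t\|^2=b^2w_t$. ∎

**Lemma 4.** *Let $s_t=\big(\sqrt{a_t}\,\sigma(x_{t+1})+\sqrt{w_t}/\ell_t\big)^2$. Then $s_t\le2h_t$, and*

$$
\mathbb E_tz_{t+1}\le\frac{z_t+s_t}{1+h_t},\qquad
\mathbb E_te^{z_{t+1}/64}\le\exp\frac{z_t+h_t(8-z_t/2)}{64}. \tag{3.7}
$$

*Proof.* The bound on $s_t$ follows from $\sigma\le1\le\ell_t$. Write $\mathcal T=\mathcal T_{x_t,x_{t+1}}$ and define

$$
Y=a_t\nabla f_{i_t}(x_{t+1})+\big(\nabla f_{i_t}(x_{t+1})-\mathcal T\nabla f_{i_t}(x_t)\big),\qquad
\chi=\frac{Y-\mathbb E_tY}{\sqrt{a_t}},\qquad
\bar e=\frac{\mathcal Te_t}{\sqrt{a_t}} .
$$

Before projection, the new estimation error is $\sqrt{a_t}(\bar e+\chi)/(1+a_t)$. Projection cannot increase its norm, because $g_{t+1}\in Q_{x_{t+1}}$. Hence

$$
z_{t+1}\le\frac{\|\bar e+\chi\|^2}{(1+a_t)(1+w_t)}\le\frac{z_t+2\langle\bar e,\chi\rangle+\|\chi\|^2}{1+h_t}.
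$$

By (iii), the difference in parentheses in $Y$ has norm at most $\eta_t\|v_t\|=\sqrt{a_tw_t}/\ell_t$. Minkowski's inequality gives $\mathbb E_t\|\chi\|^2\le s_t$. Since $\mathbb E_t\chi=0$, the first bound follows.

We also have $\|\chi\|^2\le4(\sqrt{a_t}+\sqrt{w_t})^2\le8h_t$. Thus $2\langle\bar e,\chi\rangle$ is centered and bounded in absolute value by $\sqrt{32z_th_t}$. Hoeffding's lemma gives

$$
\mathbb E_t\exp\frac{2\langle\bar e,\chi\rangle}{64(1+h_t)}\le\exp\frac{z_th_t}{256}.
$$

Combining this with $z_t/(1+h_t)\le z_t-\frac34z_th_t$ proves the second bound. ∎

### 3.2 A non-asymptotic bound

**Theorem 5.** *Assume (i)–(iii), let $T\ge2$, and take $b=40\sqrt{\log T}$. There is an absolute constant $C$ such that*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\,G^2N_T\,\frac{\log^3T}{T}.
$$

*Proof.* In this proof $C$ denotes absolute constants. By (3.7), the conditional increment of $e^{z_t/64}$ is nonpositive when $z_t\ge16$ and is at most $C$ otherwise. Since $z_1\le100$, we get $\mathbb Ee^{z_t/64}\le Ct$. Therefore

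$$
\Pr\Big(\max_{t\le T}z_t>b^2/8\Big)\le CT^2e^{-b^2/512}\le C/T .
$$

This event contributes at most $C$ to $\mathbb E\sum_{t\le T}\|g_t\|^2$. On its complement, (3.6) gives

$$
\Phi_{t+1}\le\Phi_t-\tfrac1{16}b^2\eta_th_t\qquad(t\le T). \tag{3.8}
$$

Let $I=\{t\le T:w_t<2a_t\}$. For $t\in I$ we have $\|g_t\|\le\|v_t\|+\|e_t\|\le2b\sqrt{a_t}$. Group these indices by the power of two $\epsilon$ for which $2b\sqrt{a_t}\in(\epsilon/2,\epsilon]$. By (3.2) there are at most $C\log T$ groups, and each has $\epsilon\ge T^{-1/2}$.

Within one group,

$$
\|g_t\|\le\epsilon,\qquad \frac{\epsilon}{4\log(T+99)}\le b^2\eta_t\le\epsilon .
$$

So $\Phi_t$ lies in one of $N(\epsilon)$ intervals of length $2\epsilon$. Consider the indices of the group for which $\Phi_t$ lies in a given interval. Between the first and the last of them, $\Phi$ decreases by at most $2\epsilon$. By (3.8), their values $h_t$ sum to at most $128\log(T+99)+1$. Summing over intervals and groups gives

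$$
\sum_{t\in I}h_t\le CN_T\log^2T .
$$

For the remaining indices, (3.2) and (3.4) give

$$
0\ge\log\frac{a_{T+1}}{a_1}\ge\frac14\sum_{t\le T,\ t\notin I}h_t-\sum_{t\in I}h_t .
$$

Thus $\sum_{t\le T}h_t\le CN_T\log^2T$. Finally, $\|g_t\|^2\le2\|v_t\|^2+2\|e_t\|^2\le2b^2h_t$. ∎

By Lemma 2, on compact sets this rate is $T^{-1+o(1)}$ for $C^\infty$ objectives and $\mathrm{polylog}(T)/T$ for analytic ones.

### 3.3 The sharp constant

We now keep $b$ fixed and run (3.1) indefinitely. The next lemma shows that large weights and large estimation errors occur only finitely often.

**Lemma 6.** *Under (i)–(iii),*

$$
\mathbb E\sum_{t=1}^\infty\eta_t\big(\|g_t\|^2+h_te^{z_t/64}\big)<\infty. \tag{3.9}
$$

*Consequently, $\mathbb E\sum_t\big(a_t^2(1+z_t)+a_t\|g_{t+1}\|^2\big)<\infty$. Moreover, for every $\bar a>0$, the number of indices with $a_t>\bar a$ or $z_t>\ell_t^2$ has finite expectation.*

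*Proof.* By (3.3), $\eta_{t+1}\le\eta_t(1+h_t)^{3/4}$. Since $h_t\le0.02$, Lemma 4 gives

$$
\mathbb E_t[\eta_{t+1}z_{t+1}]\le\eta_t(1+h_t)^{-1/4}(z_t+2h_t)\le\eta_tz_t-\tfrac15\eta_th_tz_t+2\eta_th_t .
$$

Together with (3.6), this shows that $\Phi_t+\frac52\eta_tz_t$ has conditional increment at most

$$
-\tfrac12\eta_t\|g_t\|^2-(b^2/8-5)\,\eta_th_t.
$$

The process is bounded below and $b^2/8>5$. Hence $\mathbb E\sum_t\eta_t(\|g_t\|^2+h_t)<\infty$.

Next put $Z_t=\eta_te^{z_t/64}$. Lemma 4 gives $\mathbb E_tZ_{t+1}\le Z_t\exp\big(h_t(1-z_t/128)\big)$. Treating the cases $z_t\ge256$ and $z_t<256$ separately, we obtain

$$
\mathbb E_tZ_{t+1}\le Z_t-\tfrac12h_tZ_t+C\eta_th_t
$$

with $C$ absolute. Summation proves (3.9).

The second claim follows from $a_t\le b\eta_t$, $a_t\le h_t$ and $a_t\le1.01\,a_{t+1}$. For the last claim, note that

$$
\eta_th_te^{z_t/64}\ge\frac1{b\ell_t}\exp\Big(\frac{z_t}{64}-\frac32\ell_t\Big).
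$$

The right side is bounded below by a positive constant whenever $a_t>\bar a$ or $z_t>\ell_t^2$. ∎

**Theorem 7.** *Assume (i)–(iv), and fix any $b\ge10$. Then, as $T\to\infty$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\big(\sigma_*^2+o(1)\big)\frac{\log T}{T}.
$$

*Proof.* Add $\inf_{\mathcal X}f$ to $\mathcal C$, and fix $\delta\in(0,1/10]$. Since $\theta<1$, we can choose $\bar a>0$ so small that $a_t\le\bar a$ implies

$$
(3C_0b\ell_t\sqrt{a_t})^{1/\theta}\le\delta\eta_t,\qquad
\ell_t^2a_t\le\delta,\qquad
4\eta_t<|c-c'|\ \text{ for distinct }c,c'\in\mathcal C. \tag{3.10}
$$

Call $t$ *good* if $a_t\le\bar a$ and $z_t\le\ell_t^2$. By Lemma 6, the number $J$ of other indices has finite expectation. Call a good index *slow* if $w_t\le4\ell_t^2a_t$, and *fast* otherwise.

*Step 1: the good indices form finitely many stages.* Define

$$
c_t=\max\{c\in\mathcal C:\ c\le F_t+\delta\eta_t\}.
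$$

We claim that $c_{t+1}\le c_t$ whenever $t$ is good.

If $t$ is fast, then $\|e_t\|^2\le w_t/4\le\|v_t\|^2/400$. By (3.5), $F_{t+1}\le F_t-\eta_t\|v_t\|^2/4$. By (3.3), $\eta_{t+1}-\eta_t\le\eta_t\|v_t\|^2/100$. Thus $F_t+\delta\eta_t$ decreases, and the claim holds.

If $t$ is slow, then $\|g_t\|\le3b\ell_t\sqrt{a_t}$. By (iv) and (3.10), $F_t$ is within $\delta\eta_t$ of an element of $\mathcal C$, and that element must be $c_t$. Using (3.5) and $\|e_t\|^2\le\delta$, we get

$$
|F_t-c_t|\le\delta\eta_t,\qquad F_{t+1}-c_t\le2\delta\eta_t. \tag{3.11}
$$

Hence $F_{t+1}+\delta\eta_{t+1}\le c_t+4\delta\eta_t$, and the claim follows from (3.10).

A *stage* is a maximal run of consecutive good indices on which $c_t$ is constant. By the claim, there are at most $|\mathcal C|(J+1)$ stages.

*Step 2: the cost of a stage.* Put

$$
X_t=\|g_t\|^2+0.99\|v_t\|^2-\|e_t\|^2 .
$$

We always have $X_t\le2$. Consider a stage that begins at $p\le T$, and let $r$ be its last index not exceeding $T$.

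At a fast index, (3.4) gives $X_t\le3b^2w_t\le12b^2\log(a_{t+1}/a_t)$. By (3.2), the initial run of fast indices in the stage contributes at most $12b^2\log(p+99)$ to $\sum X_t$.

If $[p,r]$ contains a slow index, let $s$ be the first one, and set $u_t=(F_t-c_p)/\eta_t$. Then $u_t\ge-\delta$ throughout the stage, and $u_s\le\delta$. By (3.5),

$$
\frac12\sum_{t=s}^{r-1}X_t\le\sum_{t=s}^{r-1}\frac{F_t-F_{t+1}}{\eta_t}
=u_s-u_r+\sum_{t=s}^{r-1}u_{t+1}\Big(1-\frac{\eta_{t+1}}{\eta_t}\Big).
$$

We bound the terms of the last sum in two cases.

- If $\eta_{t+1}\ge\eta_t$, then $u_{t+1}\ge-\delta$ and (3.3) bound the term by $\delta w_t$.
- If $\eta_{t+1}<\eta_t$, then $w_t<a_t$, so $t$ is slow. Now (3.11) and (3.3) give $u_{t+1}\le3\delta$, and the term is at most $3\delta a_t$.

Thus $\sum_{t=s}^{r}X_t\le2+4\delta+6\delta\sum_{t=s}^rh_t$. Adding all stages and the indices that are not good yields

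$$
\sum_{t\le T}X_t\le6\delta\sum_{t\le T}h_t+R_T,\qquad
R_T=2J+13b^2\sum_{p\le T}\log(p+99), \tag{3.12}
$$

where $p$ ranges over the starting indices of stages.

Almost surely there are finitely many stages, so $R_T/\log T\to0$. For $T\ge2$, the ratio $R_T/\log T$ is at most a constant multiple of the integrable variable $J+1$. Dominated convergence gives $\mathbb ER_T=o(\log T)$.

*Step 3: the estimation error.* Let $A_T=\mathbb E\sum_{t\le T}a_t$ and $W_T=\mathbb E\sum_{t\le T}w_t$. Below, $C_\delta$ and the $O(1)$ terms do not depend on $t$ or $T$. Since $1/(1+h_t)\le1-a_t+a_t^2$, Lemma 4 gives

$$
\|e_t\|^2\le z_t-\mathbb E_tz_{t+1}+a_t^2z_t+s_t .
$$

The definition of $\sigma_*$ and the bound $\sigma\le1$ imply $\sigma^2(x)\le\sigma_*^2+\delta+C_\delta\|\nabla f(x)\|^2$ on $\mathcal X$. Also, either $2/(\delta\ell_t^2)\le\delta$, or $\eta_t$ is bounded below by a positive constant depending on $\delta$ and $b$. Therefore

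$$
s_t\le(1+\delta)a_t\sigma^2(x_{t+1})+\frac{2w_t}{\delta\ell_t^2}
\le(\sigma_*^2+3\delta)a_t+\delta w_t+C_\delta\big(a_t\|g_{t+1}\|^2+\eta_th_t\big).
$$

Summing and applying Lemma 6, we obtain

$$
\mathbb E\sum_{t\le T}\|e_t\|^2\le(\sigma_*^2+3\delta)A_T+\delta W_T+O(1). \tag{3.13}
$$

*Step 4: the weights.* The last line of (3.1) gives

$$
\sum_{t\le T}\log(1+a_t)=\log\frac{a_1}{a_{T+1}}+\sum_{t\le T}\log(1+w_t).
$$

Using $\log(1+a)\ge a-a^2$, (3.2) and Lemma 6, we find $A_T\le\log T+W_T+O(1)$.

Since $0.99\|v_t\|^2\ge99w_t$, inequalities (3.12) and (3.13) now give

$$
\begin{aligned}
\mathbb E\sum_{t\le T}\|g_t\|^2+99W_T
&\le(\sigma_*^2+9\delta)A_T+7\delta W_T+o(\log T)\\
&\le(\sigma_*^2+9\delta)\log T+3W_T+o(\log T).
\end{aligned}
$$

The term $3W_T$ is absorbed by the left side. The method does not depend on $\delta$, so we may let $T\to\infty$ and then $\delta\to0$. ∎

In particular, a uniformly chosen iterate has expected squared gradient norm at most $\epsilon^2$ after $O(\epsilon^{-2}\log(1/\epsilon))$ samples.

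### 3.4 Lower bounds

Theorem 7 is already sharp for estimating the mean of one Gaussian from binary data. Let $f_y(x)=\frac12(x-y)^2$ with $y\sim\mathrm{Bernoulli}(p)$. Conditions (i)–(iv) hold with $\mathcal X=[0,1]$, $Q_x=[x-1,x]$ and $G=L=1$. Here $\nabla f(x)=x-p$ and $\sigma_*^2=p(1-p)$.

**Proposition 8.** *Consider any method that produces an infinite sequence $(x_t)$, choosing $x_t$ from the first $t-1$ samples and independent randomness. For every $\lambda\in(0,1)$ there is $p\in(0,1)$ such that*

$$
\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\mathbb E_p(x_t-p)^2>\lambda\,p(1-p).
$$

*Proof.* Suppose not, and fix $\lambda'\in(\lambda,1)$. Clipping $x_t$ to $[0,1]$ only reduces the error, so we may assume $x_t\in[0,1]$. Then $V_T(p)=\sum_{t\le T}\mathbb E_p(x_t-p)^2$ is continuous in $p$. The sets

$$
\{p\in(0,1):\ V_T(p)\le\lambda'p(1-p)\log T\ \text{ for all }T\ge k\},\qquad k\ge2,
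$$

are relatively closed and cover $(0,1)$. By Baire's theorem, one of them contains a closed interval $I$ of positive length. Shrink $I$ until $m:=\min_Ip(1-p)$ exceeds $\lambda'\max_Ip(1-p)$.

Choose a smooth prior density $\pi$ supported in $I$ with finite Fisher information $\mathcal I_\pi$. One sample has Fisher information at most $1/m$ on $I$. The van Trees inequality [10] therefore gives

$$
\int\mathbb E_p(x_t-p)^2\,\pi(p)\,dp\ge\frac1{(t-1)/m+\mathcal I_\pi}.
$$

Hence $\int V_T\,\pi\,dp\ge m\log T-O(1)$, contradicting the choice of $I$. ∎

The second example shows that changing only the schedule of SGD is not enough. On $[-1,1]^2$ let

$$
f(x,y)=\tfrac12x^2+\tfrac14y^4,\qquad f_\pm=f\pm x,
$$

with the two signs equally likely. Conditions (i)–(iv) hold with $G=L=3$ and $Q_{(x,y)}=(x,y)-[-1,1]^2$.

**Proposition 9.** *Run SGD from $(1,1)$ with any predetermined stepsizes $\eta_t\in[0,1/2]$ and batch sizes $n_t\ge1$, where $\sum_tn_t=T$. The schedule may depend on $T$. There is an absolute $c>0$ such that*

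$$
\frac1T\sum_tn_t\,\mathbb E\|\nabla f(x_t,y_t)\|^2\ge c\,T^{-3/4}.
$$

*Proof.* Put $\tau=\sum_t\eta_t$ and $m_t=\mathbb Ex_t^2$. Then $m_{t+1}=(1-\eta_t)^2m_t+\eta_t^2/n_t$, so $0<m_t\le m_1=1$.

If $n_tm_t\le\eta_t/4$, then $m_{t+1}/m_t\ge1+2\eta_t\ge e^{\eta_t}$. Otherwise $m_{t+1}/m_t\ge(1-\eta_t)^2\ge e^{-3\eta_t}$. In both cases

$$
\log(m_{t+1}/m_t)\ge\eta_t-16n_tm_t.
$$

Summing gives $\sum_tn_tm_t\ge\tau/16$.

Next, $y_{t+1}=y_t(1-\eta_ty_t^2)$. Since $(1-s)^{-2}\le1+6s$ on $[0,1/2]$, we have $y_{t+1}^{-2}\le y_t^{-2}+6\eta_t$. Hence $y_t^6\ge(1+6\tau)^{-3}$. The sum in the statement is therefore at least $\tau/16+T(1+6\tau)^{-3}\ge cT^{1/4}$. ∎

## 4 Stochastic optimization for GMM

We use the penalized reformulation of [12]. Each observation is extended by a last coordinate equal to one, giving a vector $y\in\mathbb R^{d+1}$. The parameter is $x=(S_1,\dots,S_K,\omega)$ with $S_j\succ0$ and $\omega\in\mathbb R^{K-1}$. Set $\omega_K=0$ and $\alpha_j=e^{\omega_j}/\sum_ke^{\omega_k}$. Up to an additive constant, the loss is

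$$
f_y(x)=-\log\sum_{j=1}^K\frac{\alpha_j\,e^{-y^\top S_j^{-1}y/2}}{\sqrt{\det S_j}}
+\frac12\sum_{j=1}^K\big(\rho\log\det S_j+\operatorname{tr}(\Psi S_j^{-1})\big)
-\zeta\sum_{j=1}^K\log\alpha_j .
$$

The penalty coefficients satisfy $\rho,\zeta>0$ and $\Psi\succ0$. They absorb the scalar factors used in [12], including $1/n$. We let $f=\mathbb Ef_y$, where $y$ has any distribution supported in $\{|y|\le R\}$, for instance an empirical one.

As in [12], the metric is $\operatorname{tr}(S^{-1}\xi S^{-1}\xi')$ on each matrix factor and Euclidean in $\omega$. We use the retraction $\mathrm{Ret}_x(\xi)=x+\xi$. The transport is the isometry $\xi\mapsto E\xi E^\top$ with $E=(S'S^{-1})^{1/2}$ on each matrix factor, and the identity in $\omega$.

Writing $r_j\in[0,1]$ for the posterior probability of component $j$, we have

$$
\nabla_{S_j}f_y=\tfrac12\big((r_j+\rho)S_j-r_jyy^\top-\Psi\big),\qquad
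\nabla_{\omega_j}f_y=(1+K\zeta)\alpha_j-r_j-\zeta .
$$

We first construct an invariant set. The argument for the matrices follows the idea of [12, Theorem 11].

**Theorem 10.** *Let $\bar\eta=1/(1+\rho)$. Every starting point lies in a compact convex set $\mathcal X$ of parameters such that $x-\bar\eta\nabla f_y(x)\in\mathcal X$ for all $x\in\mathcal X$ and $|y|\le R$.*

*Proof.* The step replaces $S_j$ by a convex combination of $S_j$ and $(r_jyy^\top+\Psi)/(r_j+\rho)$. The eigenvalues of the latter matrix lie in

$$
\big[\lambda_{\min}(\Psi)/(1+\rho),\ R^2+\lambda_{\max}(\Psi)/\rho\big].
$$

Choose $[s_-,s_+]\subset(0,\infty)$ containing this interval and all initial eigenvalues. The constraints $s_-I\preceq S_j\preceq s_+I$ are then preserved.

With the $r_j$ held fixed, $\nabla_\omega f_y$ is the gradient of the convex function $H(\omega)=-\sum_j(r_j+\zeta)\log\alpha_j$. Its norm is at most $B=2(1+K\zeta)$. Since $\omega_K=0$, we have $\max_j(-\log\alpha_j)\ge|\omega|_\infty$. Convexity gives

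$$
\langle\nabla H(\omega),\omega\rangle\ge H(\omega)-H(0)\ge\zeta|\omega|_\infty-(1+K\zeta)\log K .
$$

Choose $R_0$ so that the right side exceeds $B^2/2$ whenever $|\omega|\ge R_0$. For such $\omega$, the step does not increase $|\omega|$. Hence every ball about the origin of radius at least $R_0+B$ is preserved. Take such a ball containing the initial $\omega$, and let $\mathcal X$ be its product with the matrix constraints. ∎

Let $G$ bound $\|\nabla f_y(x)\|$ over $x\in\mathcal X$ and $|y|\le R$, and define

$$
Q_x=\{v:\ \|v\|\le G,\ x-\bar\eta v\in\mathcal X\}.
$$

This set is closed and convex. It contains $0$ and every $\nabla f_y(x)$, and hence also $\nabla f(x)$. Projection onto it is a convex problem that involves no pass over the data.

**Corollary 11.** *Fix $d,K,R,\rho,\zeta,\Psi$ and the starting point. There are constants $L$ and $C$ depending only on these, and an exponent $\nu$ depending only on $d$ and $K$, such that the following hold for every data distribution supported in $\{|y|\le R\}$.*

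*(a) For $T\ge2$ and $b=40\sqrt{\log T}$, the iterates of (3.1) satisfy*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\,\frac{\log^\nu T}{T}.
$$

*(b) For any fixed $b\ge10$, the same average is at most $(\sigma_*^2+o(1))\log T/T$.*

*Proof.* If $L\ge1/\bar\eta$, admissible steps stay in $\mathcal X$ by convexity. The function $(x,y)\mapsto f_y(x)$ is real analytic near the compact convex set $\mathcal X\times\{|y|\le R\}$. This gives (ii), and Taylor's theorem gives (i) for large $L$. The expression $\nabla f_y(x')-\mathcal T_{x,x'}\nabla f_y(x)$ is smooth in $(x,x',y)$ and vanishes at $x'=x$. This gives (iii), after enlarging $L$.

By joint analyticity and compactness, there is $r>0$ such that every $f_y$ extends holomorphically to the complex ball of radius $2r$ about each point of $\mathcal X$, with a common bound. Every average of the $f_y$ inherits this extension and bound. Cover $\mathcal X$ by finitely many such balls of radius $r$. Then Lemma 2(b) applies, and its bound on $N_T$ does not depend on the distribution. Theorem 5 gives (a), and Theorem 7 gives (b). ∎

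For fixed model parameters, part (a) improves on the rate $\min\{T^{-2/3},\sqrt n/T\}$ once $T$ is large and $n$ exceeds a power of $\log T$. If the penalty coefficients are scaled with $n$, then $C$ depends on $n$ through them, as do the constants $L$ and $G$ in [12].

## 5 Conclusions and future work

We have lowered the average squared gradient norm in Riemannian stochastic optimization of GMMs from $O(T^{-1/2})$ to $(\sigma_*^2+o(1))\log T/T$. Over the class of objectives we consider, no sampling method has a smaller leading term.

Several limitations remain. The $o(1)$ term in Theorem 7 is not quantified and depends on the objective. The uniform bound in Corollary 11(a) has a constant and a logarithmic exponent that depend on the dimension and may be large. Proposition 8 concerns methods that only draw samples, and does not apply to methods that make full passes over a fixed data set. Finally, our guarantees concern stationarity rather than global optimality, and we have not tested the method numerically. The most useful next step would be a good bound on $N_T$ in terms of $d$ and $K$.
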